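\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{prob}{Problem}
\newcommand{\setN}{\mathbb N}
\newcommand{\Per}{\mathsf{Per}}
\newcommand{\Sync}{\mathsf{Sync}}
\newcommand{\Drift}{\mathsf{Drift}}
\newcommand{\Skew}{\mathsf{Skew}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\Gp}{G_{\mathrm{per}}}
\newcommand{\Gs}{G_{\mathrm{sync}}}
\newcommand{\calK}{{\cal K}}
\newcommand{\calM}{{\cal M}}

\title{Predictability of Timed Systems \\ with Imperfect Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
  A predictor that runs on a real platform does not know the dates of
  events.  It sees the observable events in order, interleaved with
  the ticks of a digital clock.  Given a timed automaton and an
  anticipation delay, we ask whether \emph{some} clock is good enough
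  to predict a fault.  We show that: 1) the problem is PSPACE-complete
  for synchronised clocks, whose ticks stay within a bounded distance
  of their nominal dates, and for perfectly periodic clocks; 2) in
  both cases, if some clock works then a clock whose period has
  polynomially many bits works, with a finite automaton as predictor;
  3) the problem is undecidable for free-running clocks, whose rate is
  known with arbitrarily high but finite precision.  Undecidability
  holds for automata with six clocks, and even if the rate is
  constant.  The same dichotomy holds for fault diagnosis within a
  given delay.
\end{abstract}

\section{Introduction}

A \emph{predictor} watches a partially observable system and announces
a fault before it happens, without ever raising a false alarm.
F.~Cassez and A.~Grastien~\cite{CG13} proved that it is
PSPACE-complete to decide whether a fault of a timed automaton (TA)
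can be predicted $\Delta$ time units in advance.  They also pointed
out that a positive answer only yields an ideal predictor, which a
platform of finite speed may be unable to run.  They solved the
problem for a given sampling rate, and expected the existence of a
suitable rate to be undecidable.

Their sampled predictor still receives the exact date of every event.
An actual platform has only its own clock to go by.  This paper
studies the question that then faces a designer: \emph{is there a
  clock, however fast and precise, with which the fault can be
  predicted?}
\smallskip

\noindent{\it The Platform Problem.}
We consider two kinds of imperfect clocks.  A \emph{synchronised}
clock is tied to the time base of the system, so that its error is
bounded.  A \emph{free-running} clock has a small error on its rate,
so that its error grows with time.

The two kinds are not equally powerful.  Suppose that, amid irregular
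background events, a system emits $a$ at an even date if a fault is
coming, and at an odd date otherwise.  A synchronised clock with
period $1/4$ tells the two cases apart.  Every free-running clock
confuses them if $a$ comes late enough.

A bounded error can also be fatal, because the system can make it add
up.  Consider a system $S$ that silently chooses one of two modes.  In
both it emits a word $abab\cdots abe$, with the first $a$ at date $0$,
and $e$ at the same date as the last $b$.
\begin{itemize}
\item In the faulty mode each $b$ comes exactly $2$ time units after
  the previous $a$, and the fault occurs $\Delta+1$ time units after
  $e$.
\item In the safe mode each $a$ but the first comes exactly $2$ time
  units after the previous $b$, and $e$ occurs at an odd date.
\end{itemize}
In a word common to both modes, the date of $e$ would be both even and
odd.  So an ideal predictor exists.  Now let $\varepsilon=1/(2n+1)$,
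and take the faulty word whose $a$'s are at the dates
$4i+2i\varepsilon$, $0\le i\le n$.  Move each $a$ but the first
$\varepsilon$ earlier, and move $e$ and each $b$ $\varepsilon$ later.
The result is a safe word, with $e$ at date $4n+3$.  Hence no
synchronised clock is good enough for $S$.  This cannot be seen on any
single pair of runs, as better clocks are only defeated by longer
runs.
\smallskip

\noindent{\it Related Work.}
Predictability is due to S.~Genc and S.~Lafortune~\cite{GL09}, and
fault diagnosis for TA to S.~Tripakis~\cite{Tri02}.  Observers that
are deterministic TA were studied by P.~Bouyer, F.~Chevalier and
D.~D'Souza~\cite{BCD05}, and by L.~Clemente, S.~Lasota and
R.~Pi\'orkowski~\cite{CLP20}.  Such observers measure time exactly.

The closest work is by K.~Altisen, F.~Cassez and
S.~Tripakis~\cite{ACT06}, from whom we take the model of observation.
They decide diagnosability for a \emph{given} digital clock.  For an
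\emph{unknown} clock, they show that a diagnosable system may admit no
suitable clock, and they give a sufficient condition for one to exist.
More recent work gives online algorithms that tolerate latency, jitter
or drift~\cite{KH23,FGLZ24}.  We know of no earlier decidability or
undecidability result on the existence of an imperfect clock for an
observer.

Unknown precisions have been studied when they affect the system
itself.  Safety under some positive enlargement of the guards and
drift of the clocks is decidable, by the work of A.~Puri~\cite{Pur00}
and M.~De~Wulf \emph{et al.}~\cite{DDMR08}, and there the two
perturbations have the same effect.  P.~A.~Abdulla, P.~Kr\v{c}\'al and
W.~Yi~\cite{AKY10} use a limitedness problem to decide whether some
sampling rate preserves the untimed language of a TA.  Control with an
unknown sampling rate is undecidable~\cite{CHR02}, and so are several
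problems on processes that read each other's drifting
clocks~\cite{ABGMN08}.  In our setting the system is an ordinary TA,
and the clock of the observer has no influence on it.

Our algorithm goes through the \emph{sequential flow problem} of
T.~Colcombet, N.~Fijalkow and P.~Ohlmann~\cite{CFO20}, which
H.~Gimbert, C.~Mascle and P.~Totzke~\cite{GMT25} solve in polynomial
space by algebraic means.  We need a pumping bound of the same nature
as theirs, and give a direct proof for the ordered flows that arise
here.  Our undecidability proof borrows an idea from E.~Asarin and
A.~Bouajjani~\cite{AB01}: a computation that never stops can be made
to exhaust every finite precision.
\smallskip

\noindent{\it Our Contribution.}
We prove that the existence of a suitable synchronised clock, or of a
suitable periodic clock, is PSPACE-complete
(Theorem~\ref{thm-pspace}).  The proof treats the ticks of one time
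unit as tokens that flow through a twin plant.  It shows that two
languages of TA are either at distance zero or at distance at least
$2^{-\mathrm{poly}}$, so that one explicit clock is as good as all the
others of its kind (Theorem~\ref{thm-gap}).

We then prove that the existence of a suitable free-running clock is
undecidable (Theorem~\ref{thm-undec}).  This does not depend on a
particular model of drift.  It holds for every class of clocks that
has arbitrarily accurate members, all with an uncertain rate.  So,
unlike in~\cite{Pur00,DDMR08}, bounded errors and rate errors fall on
opposite sides of the decidability border.  Both results carry over to
diagnosis within a given delay (Corollary~\ref{cor-diag}).
\smallskip

\noindent{\it Organization of the Paper.}
Section~\ref{sec-prelim} fixes notation and defines digital clocks.
Section~\ref{sec-prob} states the problem and reduces it to a
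condition on pairs of timed words.  Section~\ref{sec-sync} deals with
periodic and synchronised clocks, and Section~\ref{sec-free} with
free-running clocks.  The pumping lemma for flows is proved in the
Appendix.

\section{Preliminaries}\label{sec-prelim}

\subsection{Timed Words}
A (finite) \emph{timed word} is a sequence
$u=(a_1,t_1)\cdots(a_n,t_n)\,t_{n+1}$ of letters $a_i$ and real
\emph{dates} $0=t_0\le t_1\le\dots\le t_{n+1}$.  The last date is the
current time.  The \emph{delays} of $u$ are the numbers $t_{i+1}-t_i$.
For $\lambda>0$, $\lambda u$ is $u$ with all dates multiplied by
$\lambda$.

Let $v$ have the same sequence of letters as $u$, with dates $t'_i$.
For $1\le i\le n+1$, the $i$-th \emph{bracket} of $(u,v)$ is the open
interval between $t_i$ and $t'_i$, which may be empty.  We let
$\dist(u,v)=\max_i|t_i-t'_i|$.  If the sequences of letters differ,
$\dist(u,v)=\infty$.  For sets of timed words,
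$\dist(L,L')=\inf\{\dist(u,v)\mid u\in L,\ v\in L'\}$.

\subsection{Timed Automata}
We use timed automata~\cite{AD94} as in~\cite{CG13}.  A TA $A$ has a
finite set $Q$ of locations with an initial one, a finite set $X$ of
clocks, and finitely many transitions.  Each transition has a guard,
an event and a set of clocks to reset.  Guards are conjunctions of
constraints $x\bowtie c$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$ and
$c\in\setN$ is written in binary.  Each location has an invariant,
which is a conjunction of upper bounds on clocks.  A \emph{state} is a
location with a valuation of the clocks.  A \emph{run} alternates
delays and transitions and, unless stated otherwise, starts in the
initial location with all clocks at $0$.

The events in a set $\Sigma_o$ are \emph{observable}.  The
\emph{observation} of a finite run is the timed word made of its
observable events, their dates and the duration of the run.  As
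in~\cite{CG13}, the time spent in a location is bounded, and every
infinite run has infinitely many observable events.

We use the following facts from~\cite{AD94}.  Region equivalence is a
time-abstract bisimulation.  The untimed language of a TA, with a set
of final regions, is effectively regular.  Reachability is
PSPACE-complete, and the existence of an infinite run from a region
can be decided in PSPACE.

\subsection{Digital Clocks}
A \emph{tick sequence} is an unbounded sequence $\tau$ of reals
$0=\tau_0<\tau_1<\cdots$.  A \emph{view} of
$u=(a_1,t_1)\cdots(a_n,t_n)\,t_{n+1}$ under $\tau$ is an untimed word
\[
\tick^{k_1}\,a_1\,\tick^{k_2-k_1}\,a_2\cdots a_n\,\tick^{k_{n+1}-k_n}
\]
where $0\le k_1\le\dots\le k_{n+1}$ and
$\tau_{k_i}\le t_i\le\tau_{k_i+1}$ for all $i$.  An event and a tick
with the same date may thus be seen in either order.

A \emph{digital clock} is a non-empty set $K$ of tick sequences.  We
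write $K(L)$ for the set of views of the words of $L$ under the
sequences of $K$.  Two words $u$ and $v$ \emph{share a view} under $K$
if $K(\{u\})\cap K(\{v\})\neq\varnothing$.

\begin{definition}[Standard Clocks]
  Let $\alpha,\varepsilon,\gamma$ be positive rationals with
  $\varepsilon<\alpha/2$.
  \begin{itemize}
  \item The \emph{periodic} clock $\Per(\alpha)$ has the single
    sequence $\tau_k=k\alpha$.
  \item The \emph{synchronised} clock $\Sync(\alpha,\varepsilon)$ has
    the sequences with $|\tau_k-k\alpha|\le\varepsilon$ for all $k$.
  \item The \emph{drifting} clock $\Drift(\alpha,\gamma)$ has the
    sequences with $\alpha\le\tau_{k+1}-\tau_k\le\alpha(1+\gamma)$ for
    all $k$.
  \item The \emph{skewed} clock $\Skew(\alpha,\gamma)$ has the
    sequences $\tau_k=k\beta$ with
    $\alpha\le\beta\le\alpha(1+\gamma)$.
  \end{itemize}
  Drifting and skewed clocks are called \emph{free-running}.
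\end{definition}

\section{Predictability Problems}\label{sec-prob}

\subsection{$(K,\Delta)$-Predictability}
Fix a TA $A$, an event $f$ (the fault) and $\Delta\in\setN$.  Let
$A^-$ be $A$ without its $f$-transitions.  We define two sets of
states:
\begin{itemize}
\item $F_1$ contains the states from which $A^-$ can reach, within
  $\Delta$ time units, a state where $f$ is enabled in $A$;
\item $F_0$ contains the states from which $A^-$ has an infinite run.
\end{itemize}
Both are unions of regions, and membership of a region can be decided
in PSPACE.  For $F_1$, this is seen by adding a clock that starts at
$0$ and is compared with $\Delta$.  Let $L_i$ be the set of
observations of the finite runs of $A^-$ that end in $F_i$.  In the
notation of~\cite{CG13}, $L_1=\pi(L_f^{-\Delta})$ and
$L_0=\pi(\overline{L^\omega_{\neg f}})$.  An ideal predictor must
answer $1$ on $L_1$ and $0$ on $L_0$.  We ask for the same answers
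from a device that only has a view.

\begin{definition}[$(K,\Delta)$-Predictor]
  A \emph{$(K,\Delta)$-predictor} for $A$ is a mapping
  $(\Sigma_o\cup\{\tick\})^*\to\{0,1\}$ that is $1$ on $K(L_1)$ and
  $0$ on $K(L_0)$.  If there is one, $A$ is
  \emph{$(K,\Delta)$-predictable}.
\end{definition}
Such a predictor only changes its answer when it receives an event or
a tick.  The definition therefore accounts for the finite speed of the
platform as well as for its finite precision.

\subsection{PSPACE-Hardness of the Platform Problem}
Each class $\calK$ of digital clocks gives a decision problem.
\begin{prob}[Platform Problem for $\calK$]\mbox{}\\
  \textsc{Input:} A TA $A$ with $\Sigma_o$ and $f$, and
  $\Delta\in\setN$ in binary.\\
  \textsc{Problem:} Is $A$ $(K,\Delta)$-predictable for some
  $K\in\calK$?
\end{prob}

\begin{proposition}\label{prop-hard}
  The platform problem is PSPACE-hard for every non-empty $\calK$.
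\end{proposition}
\begin{proof}
  We follow the reduction of~\cite{CG13}.  Take a TA without $f$ and a
  location $l$.  Add an $f$-transition and an unobservable transition
  from $l$ to a sink that emits an observable event every time unit.
  If $l$ is unreachable then $L_1=\varnothing$, and every clock is
  suitable.  Otherwise the observation of a run to $l$ is in
  $L_1\cap L_0$, and no clock is suitable.  \qed
\end{proof}

\subsection{Necessary and Sufficient Condition for a Given Clock}
The first lemma is the counterpart for prediction of the construction
in~\cite{ACT06}.
\begin{lemma}\label{lem-nsc}
  $A$ is $(K,\Delta)$-predictable iff no $u\in L_1$ and $v\in L_0$
  share a view under $K$.  For a given periodic, synchronised or
  drifting clock this is decidable, and a predictor, if there is one,
  can be built as a finite automaton.
\end{lemma}
\begin{proof}
  A predictor exists iff $K(L_1)\cap K(L_0)=\varnothing$, and then the
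  characteristic function of $K(L_1)$ is one.  A clock of one of these
  three kinds is generated by a TA with rational constants.  Run it in
  parallel with $A^-$ and hide all events outside
  $\Sigma_o\cup\{\tick\}$.  With final states given by $F_i$, the
  untimed language is $K(L_i)$, which is thus effectively regular.
  \qed
\end{proof}

\begin{lemma}\label{lem-views}
  Let $u$ and $v$ have the same sequence of letters.
  \begin{enumerate}
  \item They share a view under $\Per(\alpha)$ iff no bracket contains
    a multiple of $\alpha$.
  \item If they share a view under $\Sync(\alpha,\varepsilon)$, then
    $\dist(u,v)<2\alpha$.
  \item If $\dist(u,v)\le\varepsilon$, then they share a view under
    $\Sync(\alpha,\varepsilon)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $t_i$ and $t'_i$ be the dates of $u$ and $v$.

  1. A shared view puts $t_i$ and $t'_i$ in
  $[k_i\alpha,(k_i+1)\alpha]$.  For the converse take
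  $k_i=\lfloor\min(t_i,t'_i)/\alpha\rfloor$.

  2. Both $t_i$ and $t'_i$ lie in
  $[k_i\alpha-\varepsilon,(k_i+1)\alpha+\varepsilon]$.

  3. View $u$ under $\tau_k=k\alpha$, with
  $k_i=\lfloor t_i/\alpha\rfloor$.  For $k\ge1$ let
  \[
  \tau'_k=\max\bigl(\{k\alpha-\varepsilon\}\cup\{t'_j\mid
  t_j<k\alpha\}\bigr).
  \]
  Then $|\tau'_k-k\alpha|\le\varepsilon$, so
  $\tau'\in\Sync(\alpha,\varepsilon)$.  We have
  $t'_i\le\tau'_{k_i+1}$ because $t_i<(k_i+1)\alpha$.  We have
  $\tau'_{k_i}\le t'_i$ because $k_i\alpha-\varepsilon\le t'_i$, and
  because $t_j<k_i\alpha$ implies $j<i$.  So $v$ has the same view
  under $\tau'$.  \qed
\end{proof}

\section{Predictability with Periodic and Synchronised Clocks}
\label{sec-sync}

By Lemma~\ref{lem-views}, we must decide whether there are pairs in
$L_1\times L_0$ whose brackets fit finer and finer grids.  We first
describe the pairs by a twin plant.  We then turn the number of grid
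points into the value of a flow.

\subsection{A Twin Plant with Two Local Times}
The twin plant runs two copies of $A^-$, numbered $0$ and $1$.  Each
has its own time, as in the local-time semantics
of~\cite{BJLY98,Cle18}.  Let $\kappa$ be the largest constant of $A$
and $n=2|X|+2$.  A \emph{configuration} consists of a location for
each copy and a vector $\mathbf z\in[0,\kappa+4]^n$.  The entries of
$\mathbf z$ are the local times $z_0,z_1$ and the reset dates
$r_{i,x}\le z_i$, for $i\in\{0,1\}$ and $x\in X$.  The value of $x$ in
copy $i$ is $z_i-r_{i,x}$.  We require that $|z_0-z_1|\le1$ and that
both invariants hold.  Initially both copies are in the initial
location and $\mathbf z=\mathbf 0$.  The moves are:
\begin{itemize}
\item \emph{delay}: $z_0$ and $z_1$ increase by independent
  non-negative amounts;
\item \emph{hidden}: one copy takes an unobservable transition, where
  resetting $x$ in copy $i$ means $r_{i,x}:=z_i$;
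\item \emph{joint}: both copies take transitions with the same
  observable event;
\item \emph{forget}: if $z_i-r_{i,x}>\kappa+1$, then $r_{i,x}$
  increases by $1$;
\item \emph{shift}: all entries of $\mathbf z$ decrease by $1$;
\item \emph{stop}: if copy $0$ is in $F_0$ and copy $1$ is in $F_1$,
  the twin plant enters a special final configuration with vector
  $\mathbf 0$.
\end{itemize}
Joint and stop moves are called \emph{matching} moves.  The
\emph{bracket} of such a move is the open interval between $z_0$ and
$z_1$ just before it.  A \emph{computation} is a sequence of moves
from the initial configuration to the final one.

\begin{lemma}\label{lem-twin}
  For each computation there is a pair $(u,v)\in L_1\times L_0$ with
  $\dist(u,v)\le1$, and for each such pair there is a computation,
  such that the $j$-th bracket of $(u,v)$ is an integer translate of
  the bracket of the $j$-th matching move, for all $j$.
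\end{lemma}
\begin{proof}
  Given a computation, undo its shift and forget moves.  This gives
  two sequences of delays and transitions with the same observable
  events.  At all times, the stored value and the true value of a
  clock are equal or both exceed $\kappa$.  So the stored and true
  states are in the same region.  The sequences are therefore runs of
  $A^-$ that end in $F_1$ and $F_0$, and their observations are as
  required.

  Conversely, take runs with observations $u$ and $v$, whose dates are
  $t_j$ and $t'_j$.  Let $(z_1,z_0)$ follow the straight segments from
  $(t_j,t'_j)$ to $(t_{j+1},t'_{j+1})$.  Both coordinates are
  non-decreasing, and $|z_0-z_1|\le1$ by convexity.  Take each
  unobservable transition when the local time of its copy reaches its
  date.  Make a matching move at the end of each segment.  It remains
  to bound the entries.  Split the delays into pieces of at most $1$
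  in each coordinate.  After each piece, make forget moves and then
  shift moves as long as possible.  All clock values are then at most
  $\kappa+1$ and some entry is below $1$, so all entries are below
  $\kappa+3$.  They stay below $\kappa+4$ during the next piece.  \qed
\end{proof}

The \emph{type} of a vector records the integer parts of its entries,
the ordering of their fractional parts, and which of these are zero.
For given locations, whether a move can lead from $\mathbf z$ to
$\mathbf z'$ depends only on the type of $(\mathbf z,\mathbf z')$.

\subsection{Ticks as Tokens}
\begin{definition}[Network, Flow]
  A \emph{network} with $m$ \emph{places} is a finite directed
  multigraph in which each edge $e$ has a capacity function
  $c_e:\{1,\dots,m\}^2\to\{0,1,\infty\}$.  A \emph{token} along a path
  $e_1\cdots e_T$ is a sequence of places $p(0),\dots,p(T)$.  A
  \emph{flow} of \emph{value} $N$ along the path is a family of tokens
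  $p_1,\dots,p_N$ such that, at each step $s$ and for all places
  $p,p'$, at most $c_{e_s}(p,p')$ tokens go from $p$ to $p'$.  The
  flow is \emph{ordered} if $p_1(s)\le\dots\le p_N(s)$ for all $s$.
\end{definition}

\begin{lemma}\label{lem-pump}
  Let a network have $m$ places and at most $R$ vertices, and let
  \[
  B=(2^m+1)^m,\qquad M=R\,B^{m+2}+3 .
  \]
  Suppose that some path from $q$ to $q'$ has an ordered flow of value
  $2M^m$, whose tokens all start in one place and all end in one
  place.  Then for every $N$, some path from $q$ to $q'$ has a flow of
  value $N$.
\end{lemma}
The proof is in the Appendix.  The bound is polynomial in $R$ for
fixed $m$.  This matters because our networks have exponentially many
vertices but few places.

The non-zero fractional parts of the entries of a vector cut $(0,1)$
into points and open intervals.  We call these the \emph{cells} of the
vector and number them from left to right.  A vector $\mathbf z$ of
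the twin plant has at most $m=2n+1$ cells.  The cells of
$(\mathbf z,\mathbf z')$ are the non-empty intersections of a cell of
$\mathbf z$ with a cell of $\mathbf z'$.

We define two networks $\Gp$ and $\Gs$ with $m$ places.  A vertex is a
configuration in which the vector is replaced by its type.  There are
at most $R=|Q|^2((\kappa+5)(n+1))^n+1$ vertices.  An edge is a move
together with a type of $(\mathbf z,\mathbf z')$ that allows it.  The
capacity of $(p,p')$ depends on the intersection of cell $p$ of
$\mathbf z$ with cell $p'$ of $\mathbf z'$.  It is $1$ if this
intersection is a point, $\infty$ if it is an open interval, and $0$
if it is empty or one of the cells does not exist.

There is one exception, which concerns matching moves.  For these the
cells of $(\mathbf z,\mathbf z')$ are those of $\mathbf z$.  Taken
modulo $1$, the bracket of the move is a union of such cells, possibly
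together with the point $0$.  We call these cells \emph{covered}.
\begin{itemize}
\item In $\Gs$, the capacity is $1$ when the intersection is a covered
  cell.
\item In $\Gp$, it is $0$ in that case.  Moreover, the edge is deleted
  if the bracket contains an integer.
\end{itemize}
A flow is \emph{complete} if its path goes from the initial vertex to
the final one.

Let $N\ge1$, and call $1/N,\dots,(N-1)/N$ the \emph{grid points}.  A
computation turns each grid point into a token, whose place is always
the number of the cell that contains it.  These $N-1$ tokens are
ordered.  They all start and end in place $1$, since $\mathbf 0$ has a
single cell.  For $G\in\{\Gp,\Gs\}$, we say that the computation is
\emph{$N$-admissible} in $G$ if it follows a path of $G$ and these
tokens form a flow along it.

\begin{lemma}\label{lem-real}
  $G$ has a complete flow of value $N-1$ iff some computation is
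  $N$-admissible in $G$.
\end{lemma}
\begin{proof}
  \noindent{\it If.} This holds by definition.

  \noindent{\it Only If.}
  Take such a flow.  We build vectors $\mathbf z_s$ along its path, so
  that each cell of $\mathbf z_s$ contains as many grid points as
  there are tokens in the corresponding place at time $s$.  This holds
  for $\mathbf z_0=\mathbf 0$.

  Suppose that $\mathbf z_s$ is built.  The next edge prescribes a
  type for $(\mathbf z_s,\mathbf z_{s+1})$.  This type says how each
  open cell of $\mathbf z_s$ is split by new points into
  \emph{pieces}, which are alternately open intervals and points.  A
  cell that is not split is a single piece.  Any positions of the new
  points, in the prescribed order, give a vector $\mathbf z_{s+1}$
  that realises the type.

  The flow distributes the tokens of each cell among its pieces, with
  at most one token on a piece that is a point.  Going from left to
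  right, place the new points so that each piece contains as many grid
  points as it has tokens.  A new point with a token goes on the
  appropriate grid point.  A new point without a token goes strictly
  between the grid points that must precede it and those that must
  follow it, which is possible as the reals are dense.  Each cell of
  $\mathbf z_{s+1}$ is a union of pieces, so the property is
  preserved.

  We obtain a computation.  At each step its grid points use each pair
  of places as often as the given tokens do.  It is thus
  $N$-admissible.  \qed
\end{proof}

\begin{lemma}\label{lem-flow}
  Let $N\ge1$.
  \begin{enumerate}
  \item $\Gp$ has a complete flow of value $N-1$ iff $A$ is not
    $(\Per(1/N),\Delta)$-predictable.
  \item If $\dist(u,v)\le1/N$ for some $(u,v)\in L_1\times L_0$, then
    $\Gs$ has a complete flow of value $N-1$.
  \item If $\Gs$ has a complete flow of value $N-1$, then
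    $\dist(L_1,L_0)\le(m+2)/N$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We use Lemmas~\ref{lem-twin} and~\ref{lem-real}.  Note that the grid
  points can only exceed a capacity on a covered cell.

  1. A computation is $N$-admissible in $\Gp$ iff none of its brackets
  contains a multiple of $1/N$.  A pair of words with this property is
  at distance at most $1$.  Lemmas~\ref{lem-nsc}
  and~\ref{lem-views}(1) give the result.

  2. An open interval of length at most $1/N$ contains at most one
  multiple of $1/N$.  So a computation for $(u,v)$ is $N$-admissible
  in $\Gs$.

  3. A bracket is open and has length at most $1$, so its points are
  distinct modulo $1$.  In an $N$-admissible computation it thus
  contains at most $m+1$ multiples of $1/N$: one per covered cell, and
  one integer.  Its length is at most $(m+2)/N$.  \qed
\end{proof}

\subsection{Solving the Platform Problem}
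Let $N_A=2M^m+1$, where $M$ is given by Lemma~\ref{lem-pump} for the
above $m$ and $R$.  Then $\log N_A=O(m\log R+m^4)$, which is
polynomial in the size of $A$.  The number $N_A$ does not depend on
$\Delta$.

\begin{theorem}\label{thm-gap}
  The following are equivalent:
  \begin{enumerate}
  \item $A$ is $(K,\Delta)$-predictable for some synchronised clock
    $K$;
  \item $\dist(L_1,L_0)>0$;
  \item $\Gs$ has no complete flow of value $N_A-1$;
  \item $\dist(L_1,L_0)\ge1/N_A$;
  \item $A$ is $(\Sync(\alpha,\varepsilon),\Delta)$-predictable
    whenever $\alpha\le1/(2N_A)$.
  \end{enumerate}
  Moreover, $A$ is $(K,\Delta)$-predictable for some periodic clock
  $K$ iff it is so for $K=\Per(1/N_A)$.
\end{theorem}
\begin{proof}
  Suppose that $\Gp$ or $\Gs$ has a complete flow of value $N_A-1$.
  By Lemma~\ref{lem-real} it has an ordered one, whose tokens all
  start and end in place $1$.  By Lemma~\ref{lem-pump} it then has
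  complete flows of every value.

  With Lemma~\ref{lem-flow}(3), this gives $2\Rightarrow3$.
  Lemma~\ref{lem-flow}(2) gives $3\Rightarrow4$.  Lemmas~\ref{lem-nsc}
  and~\ref{lem-views} give $4\Rightarrow5$ and $1\Rightarrow2$, and
  $5\Rightarrow1$ is trivial.

  Finally, suppose that $\Per(1/N_A)$ is not suitable.  By
  Lemma~\ref{lem-flow}(1) and the first paragraph, no $\Per(1/N)$ is
  suitable.  Every rational $\alpha$ is a multiple of some $1/N$, so
  by Lemma~\ref{lem-views}(1) no $\Per(\alpha)$ is suitable.  \qed
\end{proof}

\begin{theorem}\label{thm-pspace}
  The platform problem is PSPACE-complete for synchronised clocks and
  for periodic clocks.  When the answer is positive, a suitable clock
  and a finite-state predictor can be computed.
\end{theorem}
\begin{proof}
  By Theorem~\ref{thm-gap} and Lemma~\ref{lem-flow}(1), the answer is
  negative iff the relevant network has a complete flow of value
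  $N_A-1$.  We guess such a flow one step at a time.  We store the
  current vertex and, in binary, the number of tokens in each place.
  An edge has a description of polynomial size and can be checked in
  polynomial space, including the tests for $F_0$ and $F_1$.  The
  problem is thus in PSPACE by Savitch's theorem.  Hardness is
  Proposition~\ref{prop-hard}.  The clock is given by
  Theorem~\ref{thm-gap} and the predictor by Lemma~\ref{lem-nsc}.
  \qed
\end{proof}

\begin{remark}
  Exponential precision can be necessary.  In the system $S$ of the
  introduction, let the safe mode emit $e$ by date $4k+3$, with $k$ in
  binary.  A safe word with $e$ then has at most $2k+1$ delays from a
  $b$ to an $a$.  If a faulty word is at distance $\rho$ from it, the
  date of its $e$ is within $(4k+3)\rho$ of an even number.  Hence
  $1/(4k+3)\le\dist(L_1,L_0)\le1/(2k+1)$.  Some synchronised clock is
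  suitable, but only with $\varepsilon<1/(2k+1)$.
\end{remark}

\section{Predictability with Free-Running Clocks}\label{sec-free}

We use only two properties of free-running clocks.
\begin{definition}[Accuracy, Uncertain Rate]
  A digital clock $K$ is \emph{$\eta$-accurate} if, whenever two words
  share a view under $K$, their corresponding delays $d$ and $d'$
  satisfy $|d-d'|\le\eta(1+d)$.  It has an \emph{uncertain rate} if
  there are a tick sequence $\tau$ and $\gamma>0$ such that
  $\lambda\tau\in K$ for all $\lambda\in[1,1+\gamma]$.
\end{definition}
The clocks $\Skew(\alpha,\gamma)\subseteq\Drift(\alpha,\gamma)$ have
an uncertain rate.  If one of them ticks $k$ times during a delay $d$,
then $(k-1)\alpha\le d\le(k+1)\alpha(1+\gamma)$.  Corresponding delays
thus satisfy $|d-d'|\le\gamma\min(d,d')+2\alpha(1+\gamma)$.  So both
clocks are $\eta$-accurate for $\eta=\max(\gamma,2\alpha(1+\gamma))$.

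\subsection{Encoding a Two-Counter Machine}
The construction works like a vernier scale.  The safe behaviour of
the system repeats a pair of events $a,b$ with period $6$.  An
observer with an uncertain rate cannot tell this from a period
$6+\sigma$, for a small $\sigma$.  With that period the pair slides
slowly along a scale of length $6$, and it keeps its own length.  A
faulty run that is confused with a safe one can therefore carry a
length from one position to another.  The error on the length is that
of two measurements, however long the transfer takes.  This is enough
to double and to halve.

Let $\calM$ be a deterministic machine with two counters, both
initially $0$.  An instruction either increments a counter, or tests
it for zero and decrements it if it is positive.  Whether $\calM$
reaches its halting state is undecidable~\cite{Min67}.  Fix
$\Delta\in\setN$.

The TA $A_\calM$ has the observable events $a,b,c,e$ and the six
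clocks $g,x_1,x_2,x_3,y,w$.  It has a \emph{sink} that emits $c$
every time unit.  Each observable event resets $w$, and the invariant
$w\le12$ holds until $e$ is emitted.  A \emph{pair} is a factor $ab$,
and its \emph{length} is the delay between its two events.  A
\emph{block} is a word $(ab)^kc$ with $k\ge0$.  At date $0$, $A_\calM$
makes an unobservable choice between two modes.
\smallskip

\noindent{\it The safe mode.}
This mode emits any sequence of blocks in which consecutive $a$'s of a
block are exactly $6$ time units apart, and so are consecutive $b$'s.
Two clocks are enough to enforce this.  It follows that all the pairs
of a block have the same length.  After a block the mode may emit $e$,
wait $\Delta+1$ time units and enter the sink.
\smallskip

\noindent{\it The simulating mode.}
Until $e$ is emitted, each of $g,x_1,x_2,x_3,y$ is bounded by $6$, and
is reset by an unobservable transition when it reaches $6$.  The
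\emph{rounds} are the intervals $[6k,6k+6)$, and the \emph{phase} of a
date is its residue modulo $6$.  The \emph{mark} $\mu(x)$ of a clock
$x$ is the phase of its last reset.  The unobservable resets do not
change the marks.

Observable events are guarded by $g<6$, so that $g$ is their phase.
The guard $g=0$ places an event at phase $0$, and the guard $x=0$
places it at phase $\mu(x)$.  By recording the resets of $g$ in its
locations, the automaton can also require two events to be in the same
round, or in consecutive rounds.  A pair is \emph{at $(\varphi,\psi)$}
if its events are at the phases $\varphi$ and $\psi$ of one round.
The mode uses four procedures.
\begin{itemize}
\item \textsc{Double}$(x)$ emits a block.  The first pair is at
  $(0,\mu(x))$.  The last pair is at $(\mu(x),\psi)$ for an arbitrary
  $\psi$, and its $b$ resets $x$.
\item \textsc{Halve}$(x)$ emits a block.  The first pair is at
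  $(0,\psi)$ for an arbitrary $\psi$, and its $b$ resets $y$.  The
  last pair is at $(\mu(y),\mu(x))$.  The final $c$ is at phase
  $\mu(y)$ and resets $x$.
\item \textsc{Test}$(x)$ emits $c$ at phase $\mu(x)$.  It answers
  ``zero'' if $g>3$ at that moment, and ``positive'' otherwise.
\item \textsc{Exit} emits $ababc$, with the first $a$ at phase $0$ and
  the second $a$ at phase $\mu(x_3)$ of the next round.  It then emits
  $e$.  The only transition after that is $f$, which is taken exactly
  $\Delta+1$ time units later and leads to the sink.
\end{itemize}
In \textsc{Double} and \textsc{Halve} the first and last pairs are
distinct, and any number of unconstrained pairs may come between them.

The mode starts by emitting $c$ at date $4$ and resetting
$x_1,x_2,x_3$.  It then follows the program of $\calM$.  The value $k$
of counter $i\in\{1,2\}$ is meant to be represented by
$\mu(x_i)=4\cdot2^{-k}$.  An increment calls \textsc{Halve}$(x_i)$.  A
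conditional decrement calls \textsc{Test}$(x_i)$, branches on the
answer, and calls \textsc{Double}$(x_i)$ if the answer is
``positive''.  After each instruction the mode calls
\textsc{Halve}$(x_3)$, so that $x_3$ represents the number of
instructions executed.  It then either goes on or calls \textsc{Exit}.
If it goes on from the halting state, it enters the sink.

As $f$ comes $\Delta+1$ time units after $e$, and cannot be avoided
once the simulating mode has emitted $e$, we have:
\begin{quote}
  $(*)$ Each word of $L_1$ comes from the simulating mode and contains
  $e$.  Each word of $L_0$ that contains $e$ comes from the safe mode.
\end{quote}

\subsection{Undecidability of the Platform Problem}
\begin{lemma}\label{lem-loop}
  If $\calM$ does not halt and $K$ has an uncertain rate, then
  $A_\calM$ is not $(K,\Delta)$-predictable.
\end{lemma}
\begin{proof}
  Let $\tau$ and $\gamma$ witness the uncertain rate.  Choose $N\ge1$
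  such that $\sigma=4\cdot2^{-N}$ is at most $6\gamma$, and let
  $\lambda=1+\sigma/6$.  We let the simulating mode execute the first
  $N$ instructions of $\calM$ with exactly the intended marks.  These
  are all positive multiples of $\sigma$.

  To double a mark $\ell$, or to halve a mark $2\ell$, emit the pairs
  at $(k\sigma,k\sigma+\ell)$ for $k=0,\dots,\ell/\sigma$, in
  consecutive rounds.  The first is at $(0,\ell)$ and the last is at
  $(\ell,2\ell)$, where $2\ell\le4$.  After $N$ instructions we have
  $\mu(x_3)=\sigma$.  Call \textsc{Exit} with its pairs at $(0,1)$ and
  $(\sigma,\sigma+1)$, and stop one time unit after $e$.  Waiting for
  a given phase takes at most one round, so the invariant $w\le12$ can
  be respected.  We obtain a word $u\in L_1$.

  In each block of $u$, the $a$'s and the $b$'s recur with period
  $6+\sigma=6\lambda$.  So $v=\lambda^{-1}u$ is an observation of the
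  safe mode, and $v\in L_0$.  Any view of $v$ under $\tau$ is a view
  of $u$ under $\lambda\tau$, and Lemma~\ref{lem-nsc} applies.  \qed
\end{proof}

\begin{lemma}\label{lem-halt}
  If $\calM$ halts, there is $\eta>0$ such that $A_\calM$ is
  $(K,\Delta)$-predictable for every $\eta$-accurate clock $K$.
\end{lemma}
\begin{proof}
  Let $\calM$ halt after $H$ instructions.  Put $\xi=4^{-H-1}$ and
  $\eta=\xi/13$.  Suppose that $u\in L_1$ and $v\in L_0$ share a view
  under an $\eta$-accurate clock.  By $(*)$, $u$ comes from a
  simulating run that calls \textsc{Exit}, and $v$ comes from the safe
  mode.  The two words have the same letters, so their blocks
  correspond.  Up to $e$, their delays are at most $12$ and therefore
  differ by at most $\xi$.

  In a block of $v$ all pairs have the same length.  So in a block of
  $u$, the lengths of the first and last pairs differ by at most
  $2\xi$.  If a procedure changes a mark from $\mu$ to $\mu'$, this
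  gives
  \[
  |\mu'-2\mu|\le2\xi\ \text{ for \textsc{Double}},\qquad
  |\mu'-\mu/2|\le\xi\ \text{ for \textsc{Halve}}.
  \]
  We claim that after $s\le H$ instructions, the run has followed the
  computation of $\calM$, and the marks of $x_1,x_2,x_3$ are within
  $(2^{s+1}-2)\xi$ of their intended values.  This holds for $s=0$.
  The error bound is less than $2^{-H-1}$, and an intended mark is
  either $4$ or at most $2$.  So the next test, if any, gives the
  right answer.  An instruction changes each of the three marks at
  most once, and turns an error $E$ into at most $2E+2\xi$.  The claim
  follows by induction.

  The run thus calls \textsc{Exit} after at most $H$ instructions, and
  at that point $\mu(x_3)\ge4\cdot2^{-H}-2^{-H-1}>2\xi$.  The two
  $a$'s of \textsc{Exit} are $6+\mu(x_3)$ apart in $u$, and $6$ apart
  in $v$.  There are two delays between them, so $\mu(x_3)\le2\xi$.
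  This is a contradiction.  \qed
\end{proof}

\begin{lemma}\label{lem-half}
  For every $\calM$, the automaton $A_\calM$ satisfies
  $\dist(L_1,L_0)\ge1/2$.
\end{lemma}
\begin{proof}
  Let $u\in L_1$ and $v\in L_0$ be at distance less than $1/2$.  By
  $(*)$, $u$ contains a first call of \textsc{Halve}$(x_3)$, and $v$
  comes from the safe mode.  The first and last pairs of this call are
  at $(0,\psi)$ and $(\psi,4)$ for some $\psi$.  In $v$ these pairs
  have the same length, so $|4-2\psi|<2$, that is, $1<\psi<3$.  In $v$
  their $a$'s are a multiple of $6$ apart, so $\psi$ is at distance
  less than $1$ from a multiple of $6$.  This is a contradiction.
  \qed
\end{proof}

\begin{theorem}\label{thm-undec}
  Let $\calK$ be a class of digital clocks that all have an uncertain
  rate, and that contains an $\eta$-accurate clock for every $\eta>0$.
  Then the platform problem for $\calK$ is undecidable.  In particular
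  it is undecidable for drifting clocks and for skewed clocks.

  This holds for every fixed $\Delta$, and for TA with six clocks that
  are $(K,\Delta)$-predictable for every synchronised clock $K$ with
  $\alpha\le1/4$.
\end{theorem}
\begin{proof}
  By Lemmas~\ref{lem-loop} and~\ref{lem-halt}, some clock of $\calK$
  is suitable for $A_\calM$ iff $\calM$ halts.  The last statement
  follows from Lemmas~\ref{lem-half} and~\ref{lem-views}(2).  \qed
\end{proof}

\begin{corollary}
  For drifting clocks, the platform problem is complete for the
  recursively enumerable sets.  The least $k$ such that $A$ is
  $(\Drift(1/k,1/k),0)$-predictable, when it exists, is not bounded by
  any computable function of the size of $A$.
\end{corollary}
\begin{proof}
  By Lemma~\ref{lem-nsc} we can test the drifting clocks one after the
  other, and we have reduced the halting problem to the platform
  problem.  If $\calM$ halts, such a $k$ exists for $A_\calM$ by
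  Lemma~\ref{lem-halt}.  A computable bound would leave finitely many
  clocks to test, and so would decide halting.  \qed
\end{proof}

\subsection{Application to Fault Diagnosis}
Let $f$ be unobservable.  Redefine $L_1$ as the set of observations of
the finite runs in which $f$ occurred more than $\Delta$ time units
ago, and $L_0$ as the set of observations of the finite runs without
$f$.  Say that $A$ is \emph{$(K,\Delta)$-diagnosable} if
$K(L_1)\cap K(L_0)=\varnothing$.

\begin{corollary}\label{cor-diag}
  Given $A$ and $\Delta$, the existence of a clock $K$ such that $A$
  is $(K,\Delta)$-diagnosable is PSPACE-complete for synchronised
  clocks and for periodic clocks.  It is undecidable for every class
  $\calK$ as in Theorem~\ref{thm-undec}.
\end{corollary}
\begin{proof}
  Section~\ref{sec-sync} only uses the fact that $L_i$ is the set of
  observations of the runs of a TA that end in a union of regions
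  $F_i$, with membership in PSPACE.  This remains true if we replace
  $A^-$ by $A$ extended with a flag and a clock, which are set and
  reset at the first $f$.  The reduction of
  Proposition~\ref{prop-hard} applies unchanged.

  For undecidability, let \textsc{Exit} take $f$ just before $e$, at
  the same date, and then continue like the safe mode.  Property $(*)$
  still holds, and so does the proof of Lemma~\ref{lem-halt}.  In the
  proof of Lemma~\ref{lem-loop}, stop $\Delta+1$ time units after $e$.
  \qed
\end{proof}

\section{Conclusion and Future Work}
Whether the search for a platform can be automated depends on how the
platform keeps time.  With a synchronised clock, the problem has the
same complexity as ideal predictability, and a sufficient precision
can be read off the automaton.  With a free-running clock, the problem
is undecidable and the precision needed has no computable bound.  We
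leave the following questions open:
\begin{itemize}
\item Our reduction uses six clocks and equality guards.  Is the
  platform problem for free-running clocks decidable for TA with one
  clock, or with strict guards only?
\item In~\cite{ACT06} a digital clock may be any TA that emits ticks.
  Our results cover the standard families, and do not settle the
  existence problem over this whole class.
\item Our observer always sees events in the right order.  A platform
  that polls its sensors may only learn how often each event occurred
  between two ticks, and the platform problem can be posed for this
  model too.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem-pump}}

Let $q,q'$ be vertices, and let $P,P'$ be $h$-tuples of places.  We
write $(q,P)\Rightarrow(q',P')$ if, for every $N$, some path from $q$
to $q'$ has a flow that consists of $N$ tokens from $P_l$ to $P'_l$
for each $l=1,\dots,h$.  This relation is reflexive and transitive.
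Note also that for $h\le2^m$ there are at most $(h+1)^m\le B$
non-decreasing $h$-tuples of places.

In an ordered flow, a \emph{window} is a set of consecutive tokens.
Given disjoint windows, listed in increasing order, a \emph{break} at
time $s$ is a pair of consecutive tokens of one window that are in
different places at time $s$.  We prove the following statement by
induction on $j=0,\dots,m$.

\begin{quote}\it
  Take a network with $m$ places and at most $RB^{m-j}$ vertices, an
  ordered flow along a path from $q$ to $q'$, and $h\le2^{m-j}$
  disjoint windows of $2M^j$ tokens each.  Suppose that there are at
  most $j$ breaks at any time, and none at the first and last times.
  Let $P$ and $P'$ be the places of the windows at these two times.
  Then $(q,P)\Rightarrow(q',P')$.
\end{quote}

The lemma is the case $j=m$ and $h=1$, because an ordered flow has at
most $m-1$ breaks at any time.

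If $j=0$, the two tokens of each window travel together.  They only
use infinite capacities, so their trajectory can be followed by any
number of tokens.

Let $j\ge1$.  Cut each window into $M$ consecutive \emph{slices} of
$2M^{j-1}$ tokens, and let $S_a$ be the family of the $a$-th slices.
A break is \emph{in} $S_a$ if both its tokens belong to one slice of
$S_a$.  When $S_a$ has no break at time $s$, let $C_a(s)$ be the
current vertex together with the places of the slices of $S_a$.  The
induction hypothesis, applied to the windows $S_a$, gives:
\begin{quote}
  $(\dagger)$ If $S_a$ has no break at the times $s\le s'$, and fewer
  than $j$ breaks at each time in between, then
  $C_a(s)\Rightarrow C_a(s')$.
\end{quote}

\noindent{\it Full times and outer times.}
Let $C^-(s)$ be the current vertex together with the places of the
first tokens of the windows.  Define $C^+(s)$ in the same way with the
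last tokens.  A time $s$ is \emph{full with index $b$} if $S_b$ has
$j$ breaks at time $s$.  There are then no other breaks, so
\[
C_a(s)=C^-(s)\ \text{ for } a<b,\qquad C_a(s)=C^+(s)\ \text{ for } a>b .
\]
A time $s$ is \emph{outer} if it is the first or the last time, or if
$S_1$ and $S_M$ together have $j$ breaks.  At an outer time every
break is in $S_1$ or $S_M$, so $C_2(s)=\dots=C_{M-1}(s)$.  Call this
value $C(s)$.  It is $(q,P)$ at the first time and $(q',P')$ at the
last time.  It is therefore enough to prove $C(s)\Rightarrow C(s')$
for consecutive outer times $s<s'$.

Strictly between $s$ and $s'$, the families $S_1$ and $S_M$ together
have fewer than $j$ breaks.  Let $s_1<\dots<s_r$ be the full times in
this range, and let $b_1,\dots,b_r\in\{2,\dots,M-1\}$ be their
indices.  If $r=0$, we apply $(\dagger)$ with $a=2$ and we are done.
Otherwise, $(\dagger)$ with $a=1$ and $a=M$ gives, for $i\le i'$,
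\[
C^-(s_i)\Rightarrow C^-(s_{i'}),\qquad C^+(s_i)\Rightarrow C^+(s_{i'}).
\]
With $a=2$ and $a=M-1$, it gives
\[
\begin{array}{ll@{\qquad}ll}
  C(s)\Rightarrow C^-(s_1) & \text{ if } b_1>2, &
  C^-(s_r)\Rightarrow C(s') & \text{ if } b_r>2,\\[2pt]
  C(s)\Rightarrow C^+(s_1) & \text{ if } b_1<M-1, &
  C^+(s_r)\Rightarrow C(s') & \text{ if } b_r<M-1.
\end{array}
\]
So we are done unless $\{b_1,b_r\}=\{2,M-1\}$.  By reversing the
numbering of the tokens and of the places if necessary, we may assume
that $b_1=2$ and $b_r=M-1$.  Then $C(s)\Rightarrow C^+(s_i)$ and
$C^-(s_i)\Rightarrow C(s')$ for every $i$.  It remains to find $i$ and
$i'$ such that
\begin{equation}\label{eq-cross}
  C^+(s_i)\Rightarrow C^-(s_{i'}).
\end{equation}

\noindent{\it Case 1: $b_{i+1}\ge b_i+2$ for some $i$.}
Apply $(\dagger)$ with $a=b_i+1$ between $s_i$ and $s_{i+1}$.  This
gives~\eqref{eq-cross} with $i'=i+1$.
\smallskip

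\noindent{\it Case 2: $b_{i+1}\le b_i+1$ for all $i$.}
Then each of $2,\dots,M-1$ occurs as an index, and their first
occurrences come in increasing order.  The pair $(C^-,C^+)$ takes at
most $RB^{m-j}\cdot B^2<M-2$ values.  So there are $i<i'$ with
$b_i<b_{i'}$, a vertex $\bar q$ and tuples $P^-,P^+$ such that
\[
C^-(s_i)=C^-(s_{i'})=(\bar q,P^-),\qquad
C^+(s_i)=C^+(s_{i'})=(\bar q,P^+).
\]
In each window, call the last token of slice $b_i$ the \emph{runner}.
At time $s_i$ all breaks are in $S_{b_i}$, so the runners are in the
places $P^+$.  At time $s_{i'}$ all breaks are in $S_{b_{i'}}$, so the
runners are in the places $P^-$.

We build a second network that keeps track of the runners.  Its
vertices are the pairs of a vertex of the given network and a
non-decreasing $h$-tuple of places.  Let $e$ be an edge from $q_1$ to
$q_2$, and let $Y,Y'$ be two such tuples for which the $h$ moves from
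$Y_l$ to $Y'_l$ together respect $c_e$.  Then there is an edge from
$(q_1,Y)$ to $(q_2,Y')$.  Its capacities are those of $e$ minus these
moves, and infinite capacities remain infinite.  This network has at
most $RB^{m-j+1}$ vertices.

Between $s_i$ and $s_{i'}$, the tokens of $S_1$ and $S_M$ form an
ordered flow of the second network, along a path from $(\bar q,P^+)$
to $(\bar q,P^-)$.  They make up $2h\le2^{m-j+1}$ windows of
$2M^{j-1}$ tokens.  These windows have fewer than $j$ breaks at any
time, and none at the two ends.  So the induction hypothesis applies.
For every $N$, it yields a cycle through $\bar q$ in the given
network, with a flow that consists, for each $l$, of:
\begin{itemize}
\item $N$ tokens from $P^-_l$ to $P^-_l$;
\item $N$ tokens from $P^+_l$ to $P^+_l$;
\item one token, the runner, from $P^+_l$ to $P^-_l$.
\end{itemize}
Follow this cycle $N$ times.  In the $k$-th pass keep, for each $l$,
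the runner, $k-1$ tokens of the first kind and $N-k$ tokens of the
second kind.  These flows can be concatenated, and together they carry
$N$ tokens from $P^+_l$ to $P^-_l$ for each $l$.  Hence
$(\bar q,P^+)\Rightarrow(\bar q,P^-)$, which is~\eqref{eq-cross}.
\qed

\end{document}
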